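# How Many Bits Make Team Planning Tractable under Delayed Sharing?

Claude

*Autonomous unpublished manuscript*

## Abstract

Observable decentralized POMDPs (Dec-POMDPs) can be solved in quasi-polynomial time when the agents share their observations at once, but a delay of one step makes the team optimum NP-hard. We ask how much *instantaneous communication* an efficient planner needs in order to match, up to $\epsilon$, the optimal value under $d$-step delayed sharing. For two agents with $A$ joint actions and horizon $H$, the answer is $\Theta(A^dH^4/\epsilon^2)$ bits per step for every fixed $d$, regardless of the numbers of states and observations. The upper bound comes from quasi-polynomial planning and learning algorithms that need neither strategy-independent beliefs nor a factorized model. The lower bound holds for arbitrary interactive protocols. It is a reduction from Unique Games, based on a dimension-free inequality for Gaussian rectangles. For three agents, no number of bits independent of the observation space suffices, even with one step and binary actions.

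## 1 Introduction

Teams of robots, sensors and network controllers often have two ways to exchange information. Large records, such as camera frames, reach the other agents after a delay. Short messages can arrive before the next decision is due. Decentralized control models the first channel by *delayed sharing* [Wit71, NMT11]. This paper studies the computational value of the second.

Liu and Zhang [LZ23] showed that information sharing, together with an observability condition, permits quasi-polynomial planning and learning in partially observable games. For teams, their results leave a sharp contrast. With one-step delayed sharing, the team optimum is NP-hard. If one of two agents also forwards her current observation immediately, it can be approximated in quasi-polynomial time. Forwarding an observation takes a bandwidth that grows with the observation space. Longer delays are more problematic still, because common beliefs then depend on the agents' strategies. We therefore ask:

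> *How many instantaneous bits per step does an efficient planner need to match the optimal team under delayed sharing?*

A planner with unlimited computation needs no bits at all. The question thus measures how much communication can replace the missing computation.

**Contributions.** First, we show that $\Omega(A^dH^4/\epsilon^2)$ bits per step are necessary for two agents and any fixed delay $d$ (Theorem 1). This is exponentially more than the $d\log_2A$ bits needed to announce all actions not yet shared. Second, we show that for three agents no bound independent of the observation space exists (Theorem 2). Third, we give a quasi-polynomial planner for two agents that uses $O(A^dH^4/\epsilon^2)$ bits per step, sent in two messages (Theorems 3 and 4). The two-agent bounds match simultaneously in $A$, $H$ and $\epsilon$. When $d$ grows, they differ by a factor polynomial in $d$, which is polylogarithmic in the bounds themselves. Finally, we extend the planner to unknown models (Corollary 5).

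### 1.1 Related Work

**Information sharing in teams.** The one-step team problem is NP-hard [TA85], and general Dec-POMDPs are NEXP-hard [BGIZ02]. The team algorithms of [LZ23] require turn-based, nested or factorized structure, in addition to strategy-independent beliefs. Liu, You and Zhang [LYZ26] optimize what the agents share. Their algorithms require a quasi-classical information structure and communication decisions based on common information. Our benchmark is the optimum *without* additional communication. This lets us treat delays $d\ge2$, which are non-classical in general.

**Efficient design of short protocols.** The closest work is by Bedaywi, Emmons, Haghtalab and Russell [BEHR26], who study one-shot games in which a single decision follows a conversation. With $m$ decisions, they match the best $b$-bit protocol in polynomial time using $O(2^b\min\{m,2^b\}/\epsilon^2)$ bits, for $\ell_2$-normalized rewards. They also show that exact optimality can require $2^{b-2}$ bits unless P = NP.

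For our case $H=d=1$, their theorem gives $O(A^2/\epsilon^2)$ bits under that normalization, and $O(A^3/\epsilon^2)$ after rescaling general bounded rewards. We obtain the tight order $\Theta(A/\epsilon^2)$ for bounded rewards. Our Lemma 3 also gives a Unique Games lower bound of $\Omega(2^b/\epsilon^2)$ in their model, for *approximate* optimality and unnormalized rewards in $[-1,1]$. Their model has no dynamics or delays.

**Simulating correlations.** Estimating inner products from short random sketches goes back to [KNR99]. It has been used to approximate quantum correlations with communication independent of the inputs [SZ08, DKLR11]. We apply this idea to a semidefinite strengthening of the occupancy-measure program of [Man60].

**Gaussian inequalities and hardness.** Our reduction follows the dictatorship-test method of [KKMO07, Rag08] and uses the invariance principle of [MOO10]. To prove the Gap-Hamming lower bound, Chakrabarti and Regev [CR12] compared the measure of a large rectangle in $\mathbb R^n\times\mathbb R^n$ at correlations $0$ and $\pm O(n^{-1/2})$. Lemma 1 is a dimension-free, geometric-mean version of that comparison, valid around a nonzero correlation matrix. Its use of entropy is in the spirit of [IMR14].

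**Notation.** We write $[n]=\{1,\dots,n\}$ and $y_{a:b}=(y_a,\dots,y_b)$. Terms with time index at most $0$ are dropped, as are sums over them. The norm $\|\cdot\|$ is the Euclidean norm for vectors and the operator norm for matrices.

## 2 Preliminaries

### 2.1 Dec-POMDPs and delayed sharing

**Model.** A Dec-POMDP $\mathcal G$ has horizon $H$ and $S$ states, and is given by explicit rational tables. Except in Theorem 2, there are two agents. Agent $i$ has $A_i\ge2$ actions and $O_i$ observations, and we put $A=A_1A_2$ and $O=O_1O_2$. At step $h$, the state emits $o_h=(o_{1,h},o_{2,h})\sim\mathbb O_h(\cdot\mid s_h)$. The agents choose $a_h=(a_{1,h},a_{2,h})$ and earn $r_h(s_h,a_h)\in[0,1]$. The next state is drawn from $\mathbb T_h(\cdot\mid s_h,a_h)$.

**Common and private information.** Let $y_h=(o_h,a_h)$ and $y_{i,h}=(o_{i,h},a_{i,h})$. Under $d$-step delayed sharing, where $1\le d\le H$, the common and private information are
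$$c_h=y_{1:h-d},\qquad p_{i,h}=(y_{i,h-d+1:h-1},\,o_{i,h}).$$
The case $d=1$ is the first example in [LZ23]. The case $d=H$ is a Dec-POMDP without sharing.

**Assumption 1** ($\gamma$-observability). For all $h$ and all state distributions $b,b'$, we have $\|\mathbb O_h^\top(b-b')\|_1\ge\gamma\|b-b'\|_1$.

### 2.2 Policies and solution concept

**Definition 1** ($k$-bit policy). At each step, after observing and before acting, the agents run an interactive protocol of at most $k$ bits in total. Each bit and action of agent $i$ is a function of $c_h$, $p_{i,h}$, all earlier bits and a shared random seed. Who speaks next is determined by $c_h$, the earlier bits and the seed.

Let $V^\pi$ be the expected total reward of $\pi$, and let $V_k^\star$ be its maximum over $k$-bit policies. Thus $V_0^\star$ is the team optimum of [LZ23].

**Definition 2.** A policy $\pi$ is *$\epsilon$-competitive* if $V^\pi\ge V_0^\star-\epsilon$.

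A planner is *efficient* if computing and executing its policy both take randomized quasi-polynomial time. A *centralized* policy chooses $a_h$ from $(y_{1:h-1},o_h)$, possibly at random. Every $k$-bit policy is a special case.

We use the standard hybrid inequality. If two processes have laws $P,P'$ and successive conditional distributions $K_t,K_t'$, then
$$\|P-P'\|_1\le\sum_t\mathbb E_P\|K_t-K_t'\|_1.\tag{1}$$

## 3 Hardness with Limited Communication

A Unique Games instance is a distribution over the edges $e=(u,v)$ of a bipartite multigraph, with a permutation $\pi_e$ of $[R]$ for each edge. Its value is the maximum, over labelings $\ell$, of the probability that $\ell(v)=\pi_e(\ell(u))$.

We call a problem *UG-hard* if, for some $\eta>0$ and every fixed $R$, distinguishing value at least $1-\eta$ from value at most $\eta$ reduces to it in polynomial time. Khot [Kho02] conjectured that for each $\eta$ this distinction is NP-hard for some $R$. A proof is given in the recent preprint [OAI26]. We rely on that preprint only to read "UG-hard" as "NP-hard".

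**Theorem 1.** There is a universal constant $c>0$ with the following property. Fix $A_1,A_2\ge2$ and $H\ge d\ge1$, and let $H'=H-d+1$. Fix a rational $0<\epsilon\le cH'$ and an integer
$$0\le k\le c\,\frac{A^dH^2H'^2}{d^3\epsilon^2}.$$
For $1$-observable Dec-POMDPs with these parameters, it is UG-hard to distinguish
$$V_0^\star\ge H/2+4\epsilon\qquad\text{from}\qquad V_k^\star\le H/2+2\epsilon.$$

An $\epsilon$-competitive $k$-bit policy would separate the two cases, since its value can be estimated by simulation. Hence no efficient planner finds one, unless NP has randomized quasi-polynomial algorithms. With three agents, whose bits are broadcast, the obstruction is stronger.

**Theorem 2.** Fix any $k\ge0$ and $\epsilon>0$. For $1$-observable Dec-POMDPs with three agents, binary actions and $H=d=1$, it is NP-hard to distinguish $V_0^\star\ge1-\epsilon$ from $V_k^\star\le1/2+\epsilon$.

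## 4 Planning and Learning with Short Messages

### 4.1 Quasi-polynomial planning

We first plan in models that remember a bounded number of steps.

**Definition 3.** An *order-$L$ model* $\mathcal M$ consists of observation kernels $\hat P_h(o_h\mid y_{h-L:h-1})$ and rewards $\hat r_h(y_{h-L:h})\in[0,1]$. Policies and values in $\mathcal M$ are defined as in $\mathcal G$.

Let $\hat c_h=y_{h-d-L+1:h-d}$ be the last $L$ steps of common information, and let $x_{i,h}=(p_{i,h},a_{i,h})$. The *window* at step $h$ is
$$w_h=(\hat c_h,x_{1,h},x_{2,h})=y_{h-d-L+1:h}.$$
Define
$$N_h(w_h)=\prod_{t=\max\{1,h-d+1\}}^h\hat P_t(o_t\mid y_{t-L:t-1}).$$
This product is determined by the window and does not depend on $a_h$.

Our semidefinite program has vectors $u_h(\hat c,x_1)$ and $v_h(\hat c,x_2)$, with one Gram matrix for each $(h,\hat c)$. For $w=(\hat c,x_1,x_2)$, put
$$q_h(w)=N_h(w)\,\langle u_h(\hat c,x_1),v_h(\hat c,x_2)\rangle,\qquad q_0=1.$$
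We maximize $\sum_{h,w}q_h(w)\hat r_h(w)$. The constraints are that $q_h\ge0$, that all Gram entries lie in $[-2,2]$, and that
$$\sum_{a_h}q_h(y_{h-d-L+1:h})=\hat P_h(o_h\mid y_{h-L:h-1})\sum_{y_{h-d-L}}q_{h-1}(y_{h-d-L:h-1}),\tag{2}$$
$$\sum_wN_h(w)\|u_h(\hat c,x_1)\|^2\le2A_2^d,\qquad\sum_wN_h(w)\|v_h(\hat c,x_2)\|^2\le2A_1^d.\tag{3}$$

Constraint (2) makes $q$ the occupancy measure of a centralized policy. Constraint (3) ensures that the agents can imitate this policy by exchanging sketches of their vectors. No belief over the other agent's private information is ever formed.

**Theorem 3.** Given an order-$L$ model $\mathcal M$ and $0<\epsilon\le H$, one can compute a $k$-bit policy that is $\epsilon$-competitive in $\mathcal M$, where
$$k=2\lceil576A^dH^4/\epsilon^2\rceil.$$
The policy sends two messages per step. Computing and executing it take time polynomial in $(AO)^{L+d}$, $H/\epsilon$ and the input length.

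**Theorem 4.** Let $\mathcal G$ satisfy Assumption 1, and let $0<\epsilon\le H$. For every delay $d$, one can compute an $\epsilon$-competitive policy that uses $O(A^dH^4/\epsilon^2)$ bits per step. The time is that of Theorem 3, with
$$L=\min\big\{H,\ \lceil C\gamma^{-4}\log(4SH^2/\epsilon)\rceil\big\}$$
for a universal constant $C$. With $L=H$, Assumption 1 is not needed.

The running time is quasi-polynomial for constant $\gamma$ and polylogarithmic $d$. The ratio between the bandwidths in Theorems 4 and 1 is $O(d^3)$ when $d\le H/2$. It is always $O(d^5)$, because $H'\ge H/d$. In particular, for a fixed horizon and no sharing at all, the threshold is $A^H/\epsilon^2$ up to factors polynomial in $H$.

**Remark.** Exchanging the raw observations costs about $\log_2O$ bits. Theorem 4 therefore saves communication only when observations are rich. Theorem 1 shows that no substantially smaller bound independent of $O$ is possible.

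### 4.2 Quasi-polynomial learning

As in [LZ23], training is centralized. The bandwidth restriction applies to the returned policy.

**Corollary 5.** Let $\mathcal G$ be unknown and satisfy Assumption 1, and let $\epsilon,\delta\in(0,1/2)$. With probability at least $1-\delta$, one can learn an $\epsilon$-competitive policy that uses $O(A^dH^4/\epsilon^2)$ bits per step. The time and the number of episodes are at most
$$(AO)^{O(d+\gamma^{-4}\log(SHO/(\gamma\epsilon)))}\,\mathrm{polylog}(1/\delta).$$

## 5 Technical Details

### 5.1 Proof of Theorem 1

A short protocol divides the inputs into few rectangles. We show that the logarithm of the Gaussian measure of a large rectangle is almost convex in the correlation. We then build a game whose intended solution plays an action with probabilities in the ratio $0:1:2$ at three equally spaced correlations. No large Gaussian rectangle can imitate this ratio.

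**Step 1: A three-point inequality for Gaussian rectangles.**

**Lemma 1.** Let $f:\mathbb R^{n_1}\to[0,1]$ and $g:\mathbb R^{n_2}\to[0,1]$ be measurable. Let $J$ be the $n_1\times n_2$ matrix whose first $R$ diagonal entries are $1$ and whose other entries are $0$. Suppose that $C_t=C_0+tJ$ satisfies $\|C_t\|\le1/2$ for $|t|\le\Delta$. Let $P(t)=\mathbb E[f(X)g(Y)]$, where $X,Y$ are jointly Gaussian, each is standard, and $\mathbb E[XY^\top]=C_t$. Then
$$\sqrt{P(-\Delta)P(\Delta)}\ \ge\ P(0)^{\cosh(\sqrt8\,\Delta)}.$$

*Proof.* We may assume that neither function vanishes almost everywhere. For a standard Gaussian $Z$ of the appropriate dimension, define
$$F(x)=\mathbb Ef(x+Z/\sqrt2),\qquad G(y)=\mathbb Eg(y+Z/\sqrt2).$$
These functions are smooth, take values in $(0,1]$ and have bounded derivatives.

Since $\|C_t\|\le1/2$, there is a centered Gaussian pair $(X',Y')$ with marginal covariances $I/2$ and cross-covariance $C_t$. We have $P(t)=\mathbb E[F(X')G(Y')]$. The Gaussian interpolation formula gives
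$$P'=\mathbb E\langle\nabla F,\nabla G\rangle,\qquad P''=\mathbb E\langle\nabla^2F,\nabla^2G\rangle,$$
where derivatives are taken in the first $R$ coordinates only.

Fix $x$, and reweight the law of $Z$ by the density $f(x+z/\sqrt2)/F(x)$. Let $m_1$ and $\Sigma_1$ be the mean and covariance of the first $R$ coordinates under this law. Differentiating the Gaussian kernel gives
$$\nabla F=\sqrt2\,Fm_1,\qquad\nabla^2F=2F(\Sigma_1-I+m_1m_1^\top).$$

The density is at most $1/F$. So the relative entropy of these $R$ coordinates with respect to the standard Gaussian is at most $-\log F$. Gaussians maximize entropy for a given covariance, and therefore
$$\|m_1\|^2+\operatorname{tr}\Sigma_1-R-\log\det\Sigma_1\le-2\log F.\tag{4}$$
Define $m_2,\Sigma_2$ from $G$ in the same way.

Applying $z\ge1+\log z$ to the eigenvalues of $\Sigma_1^{1/2}\Sigma_2\Sigma_1^{1/2}$ yields
$$\langle\Sigma_1-I,\Sigma_2-I\rangle\ge-\sum_{i=1}^2\big(\operatorname{tr}\Sigma_i-R-\log\det\Sigma_i\big).$$
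Also $m_1^\top(\Sigma_2-I)m_1\ge-\|m_1\|^2$, and likewise with the indices exchanged. Expanding the inner product and using (4), we obtain
$$\langle\nabla^2F,\nabla^2G\rangle\ge4FG\langle m_1,m_2\rangle^2+8FG\log(FG).$$

Now take expectations. Since $P'=2\,\mathbb E[FG\langle m_1,m_2\rangle]$, Cauchy–Schwarz bounds the first term below by $(P')^2/P$. Jensen's inequality bounds the second below by $8P\log P$. Hence
$$(\log P)''\ge8\log P.$$

Put $\psi(t)=-\log P(t)-\log P(-t)$, so that $\psi'(0)=0$ and $\psi''\le8\psi$. The function $\psi'\cosh(\sqrt8t)-\sqrt8\,\psi\sinh(\sqrt8t)$ vanishes at $0$ and has nonpositive derivative. Thus $\psi(t)/\cosh(\sqrt8t)$ is nonincreasing on $[0,\Delta]$, which proves the claim. ∎

**Step 2: A gadget on which low-influence rectangles earn almost nothing.**

Fix integers $B_1,B_2\ge2$ and a rational $0<\delta\le10^{-6}$. Put
$$M_i=\lfloor B_i/2\rfloor,\qquad M=M_1M_2,\qquad\kappa=1250\delta^2/M.$$
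Agent $i$ has $B_i$ actions. They are the elements of $\Omega_i=[M_i]\times\{0,1\}$, plus one spare action if $B_i$ is odd. A joint action is *active* if it has the form $((i,1),(j,1))$.

Let $\nu_\theta$ be the law of two bits that each equal $1$ with probability $1/5$ and both equal $1$ with probability $\theta$. For $\Theta\in\{0,\delta,2\delta\}^{M_1\times M_2}$, define a distribution on $\Omega_1\times\Omega_2$ by
$$\lambda_\Theta((i,\alpha),(j,\beta))=\nu_{\Theta_{ij}}(\alpha,\beta)/M.$$
Its marginals $\lambda_1,\lambda_2$ do not depend on $\Theta$.

The *score* $\rho_\Theta$ of an inactive joint action is $0$. The score of $((i,1),(j,1))$ is $\omega(\Theta_{ij})$, where
$$\omega(0)=-1,\qquad\omega(\delta)=\tfrac14,\qquad\omega(2\delta)=-\tfrac1{16}.$$
From now on $\Theta$ is uniformly distributed. A joint action drawn from $\lambda_\Theta$ is active with probability $\delta$, and its expected score is
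$$\tfrac13\big(\delta/4-2\delta/16\big)=\delta/24.\tag{5}$$

Given an orthonormal basis $\phi_0=1,\phi_1,\dots$ of $L^2(\lambda_1)$, expand a function $f:\Omega_1^R\to[0,1]$ as
$$f(z)=\sum_\sigma\hat f(\sigma)\prod_l\phi_{\sigma_l}(z_l).$$
Let $|\sigma|$ be the number of nonzero entries of $\sigma$, and define
$$\operatorname{Inf}_l^{\le D}(f)=\sum_{\sigma_l\ne0,\ |\sigma|\le D}\hat f(\sigma)^2,\qquad Q_f(X)=\sum_\sigma2^{-|\sigma|/2}\hat f(\sigma)\prod_{l:\sigma_l\ne0}X_{l,\sigma_l}.$$
The influences are convex in $f$, are each at most $1$, and sum to at most $D$. The same definitions apply on $\Omega_2^R$.

**Fact 1** (Invariance principle [MOO10, Section 3]). Fix a finite probability space with full support and $\zeta>0$. There are $\tau>0$ and $D$, independent of $R$, such that the following holds. If $f$ takes values in $[0,1]$ and $\max_l\operatorname{Inf}_l^{\le D}(f)\le\tau$, then $\mathbb E\operatorname{dist}(Q_f(X),[0,1])^2\le\zeta^2$ for standard Gaussian $X$.

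**Lemma 2.** For every $\zeta>0$ there are $\tau>0$ and $D$, independent of $R$, with the following property. If $f:\Omega_1^R\to[0,1]$ and $g:\Omega_2^R\to[0,1]$ have all influences $\operatorname{Inf}_l^{\le D}$ at most $\tau$, then for all $i,j$,
$$\mathbb E_\Theta\Big[\omega(\Theta_{ij})\,\mathbb E_{(z,z')\sim\lambda_\Theta^{\otimes R}}[f(z)g(z')]\Big]\le2^{-1/\kappa}+2\zeta.$$

*Proof.* For $i\in[M_1]$, choose
$$\phi_i(i',\alpha)=\sqrt{M_1}\,\mathbf 1[i'=i]\,(5\alpha-1)/2.$$
Complete the basis with mean-zero functions of $i'$ alone, and do the same on $\Omega_2$. Let $C_\Theta$ be the matrix of correlations under $\lambda_\Theta$ between the nonconstant basis functions of the two sides. Its only nonzero entries are
$$C_\Theta(i,j)=\frac{25\Theta_{ij}-1}{4\sqrt M},\qquad i\in[M_1],\ j\in[M_2].$$
Its Frobenius norm is at most $1/4$, so $\|2C_\Theta\|\le1/2$.

Let $(X_l,Y_l)_{l\in[R]}$ be independent pairs of standard Gaussian vectors with cross-covariance $2C_\Theta$. In the expansion of $\mathbb E[Q_fQ_g]$, only multi-indices with equal supports contribute, and the powers of $2$ cancel. Thus
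$$\mathbb E[Q_f(X)Q_g(Y)]=\mathbb E_{\lambda_\Theta^{\otimes R}}[fg].$$
Let $\tilde f,\tilde g$ be $Q_f,Q_g$ clipped to $[0,1]$. These functions do not depend on $\Theta$. Both polynomials have $L^2$ norm at most $1$. By Fact 1 and Cauchy–Schwarz, clipping changes the expectation by at most $2\zeta$.

Fix all entries of $\Theta$ except $\Theta_{ij}$. Let $P_0,P_1,P_2$ be the values of $\mathbb E[\tilde f\tilde g]$ at $\Theta_{ij}=0,\delta,2\delta$. After reordering coordinates, Lemma 1 applies with $\Delta=25\delta/(2\sqrt M)$. Since $\cosh(\sqrt8\Delta)\le1+8\Delta^2=1+\kappa$, the AM–GM inequality gives
$$-P_0+\frac{P_1}4-\frac{P_2}{16}\ \le\ \frac{P_1}4-\frac{\sqrt{P_0P_2}}2\ \le\ \frac{P_1}4\big(1-2P_1^\kappa\big).$$
The right side is nonpositive if $P_1\ge2^{-1/\kappa}$, and is at most $2^{-1/\kappa}$ otherwise. Averaging over $\Theta$ and using $|\omega|\le1$ finishes the proof. ∎

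**Step 3: Hardness of the one-shot problem.**

In a *one-shot problem*, the agents receive inputs $\xi=(\xi_1,\xi_2)$ from a given distribution and choose a joint action $b$. They earn a score $\rho(\xi,b)\in[-1,1]$, which is zero unless $b$ is active.

**Lemma 3.** Let $K=\lfloor B_1B_2/(22500\delta^2)\rfloor$. It is UG-hard to distinguish the following cases.

- **Yes:** some deterministic policy without communication has expected score at least $\delta/30$, and is active with probability at most $2\delta$.
- **No:** every protocol of at most $K$ bits has expected score at most $\delta/120$.

*Proof.* Choose $\zeta$ so that $2^KM\cdot2\zeta\le\delta/480$, and take $\tau,D$ from Lemma 2. Then choose $\eta\le\delta/1000$ so that $2^KM\cdot8D\eta/\tau^2\le\delta/480$.

Given a Unique Games instance, draw a left vertex $u$ from its marginal. Conditionally on $u$, draw two independent edges $e=(u,v)$ and $e'=(u,v')$. Independently, draw $\Theta$ and then $(z,z')\sim\lambda_\Theta^{\otimes R}$. Write $z^e$ for the string with $z^e_{\pi_e(l)}=z_l$. The inputs and score are
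$$\xi_1=(v,z^e),\qquad\xi_2=(v',(z')^{e'}),\qquad\rho(\xi,b)=\mathbb E[\rho_\Theta(b)\mid\xi].$$
For fixed $R$, these tables can be computed in polynomial time.

*Completeness.* Suppose a labeling $\ell$ has value at least $1-\eta$. Each agent plays the letter of her string indexed by the label of her vertex. With probability at least $1-2\eta$, both edges are satisfied. The joint action is then $(z_{\ell(u)},z'_{\ell(u)})\sim\lambda_\Theta$. By (5), the expected score is at least $(1-2\eta)\delta/24-2\eta\ge\delta/30$. The probability of an active action is at most $\delta+2\eta\le2\delta$.

*Soundness.* Suppose the instance has value at most $\eta$. By averaging, it suffices to consider deterministic protocols. The inputs that produce a given transcript and a given joint action form a rectangle. At most $2^KM$ of these rectangles have an active action.

Fix such a rectangle, with indicator $F(\xi_1)G(\xi_2)$ and action $((i,1),(j,1))$. Define
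$$f_u(z)=\mathbb E_{e\mid u}F(v,z^e),\qquad g_u(z')=\mathbb E_{e'\mid u}G(v',(z')^{e'}).$$
The rectangle contributes $\mathbb E_u\mathbb E_\Theta\big[\omega(\Theta_{ij})\,\mathbb E[f_ug_u]\big]$ to the expected score.

Call $u$ *bad for $F$* if $\operatorname{Inf}_l^{\le D}(f_u)>\tau$ for some $l$, and give $u$ that label. By convexity, with probability at least $\tau/2$ over $e\mid u$,
$$\operatorname{Inf}_{\pi_e(l)}^{\le D}(F(v,\cdot))\ge\tau/2.$$
Each function $F(v,\cdot)$ has at most $2D/\tau$ coordinates with influence this large. Label $v$ by a uniformly random one, if there is any. The resulting labeling has expected value at least $\Pr[u\text{ is bad for }F]\cdot\tau^2/(4D)$. Hence $u$ is bad for $F$ with probability at most $4D\eta/\tau^2$. The same holds for $G$.

Lemma 2 applies to every $u$ that is bad for neither function. Summing over the rectangles, the expected score is at most
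$$2^KM\big(2^{-1/\kappa}+2\zeta+8D\eta/\tau^2\big)\le M2^{K-1/\kappa}+\delta/240.$$
Since $B_1B_2\le9M$, we have $K\le1/(2\kappa)$. Using $2^{-t}\le1/t$, the first term on the right is at most $2\kappa M=2500\delta^2\le\delta/240$. ∎

**Step 4: Embedding the problem in time.**

Let $T=\lfloor H/d\rfloor$, and define
$$\Lambda=\sum_{j=1}^T(H-jd+1)\ \ge\ \frac{TH'}2\ \ge\ \frac{HH'}{4d}.$$
Apply Lemma 3 with $B_i=A_i^d$ and $\delta=480\epsilon/\Lambda$. The hypotheses of Theorem 1 give
$$\delta T\le960c,\qquad dk\le16\cdot480^2\,cA^d/\delta^2.$$
For a small enough universal $c$, we therefore have $\delta T\le10^{-6}$ and $dk\le K$.

Divide time into blocks of $d$ steps. At the start of a block, a fresh input $\xi$ is drawn. The state stores $\xi$ and the actions taken so far in the block. Agent $i$ observes $\xi_i$ and her own stored actions.

At the last step of a complete block, the two action sequences form a one-shot joint action $b$, and the reward is $(1+\rho(\xi,b))/2$. If $b$ is inactive, the next block begins. If $b$ is active, the process moves to the state *win* with probability $(1+\rho(\xi,b))/2$, and to *lose* otherwise. These two states are absorbing, are observed by both agents, and pay $1$ and $0$ per step respectively. All other rewards are $1/2$.

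The emission is deterministic and injective, so the model is $1$-observable. Let $E_j$ be the event that block $j$ is reached before absorption, and let $\rho_j$ be the score in that block. Every policy satisfies
$$V^\pi=\frac H2+\frac12\sum_{j=1}^T(H-jd+1)\,\mathbb E[\mathbf 1_{E_j}\rho_j].$$

In the Yes case, the agents use the policy of Lemma 3 in each block. Then $\Pr[E_j]\ge1-2\delta T\ge1/2$, and so
$$V_0^\star\ge H/2+\Lambda\delta/120=H/2+4\epsilon.$$

In the No case, condition on the seed and on the entire history before block $j$, on the event $E_j$. The new input is independent of these data. The delayed channel reveals nothing from block $j$ until the block has ended. Within the block, a $k$-bit policy is therefore a one-shot protocol of at most $dk\le K$ bits. Hence
$$V_k^\star\le H/2+\Lambda\delta/240=H/2+2\epsilon.\qquad∎$$

### 5.2 Proof of Theorem 2

Håstad [Hås01] proved the following for every $\eta>0$. Given linear equations modulo $2$, each on three distinct variables, it is NP-hard to distinguish whether a $1-\eta$ fraction can be satisfied or at most a $1/2+\eta$ fraction can.

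Draw a random equation, with right side $\beta$. Give its variables to the three agents in random order, as observations $o_1,o_2,o_3$. The state is $(o_1,o_2,o_3)$. The reward is the conditional probability, given the state, that $a_1\oplus a_2\oplus a_3=\beta$. In the first case, $V_0^\star\ge1-\eta$.

In the second case, consider the symmetric trilinear form
$$\Phi(f_1,f_2,f_3)=\mathbb E[(-1)^\beta f_1(o_1)f_2(o_2)f_3(o_3)].$$
For $\{\pm1\}$-valued $f$ we have $\Phi(f,f,f)\le2\eta$. This cubic is odd, and it is multilinear in the values of $f$. Thus $|\Phi(f,f,f)|\le2\eta$ for all $[-1,1]$-valued $f$.

For $[-1,1]$-valued $f_1,f_2,f_3$ and independent random signs $\varepsilon_i$, put $f=\frac13\sum_i\varepsilon_if_i$. Polarization gives
$$\Phi(f_1,f_2,f_3)=\tfrac{27}6\,\mathbb E[\varepsilon_1\varepsilon_2\varepsilon_3\Phi(f,f,f)]\le9\eta.$$

Each transcript of a deterministic protocol corresponds to a product set. It contributes $\Phi(f_1,f_2,f_3)$ to $2V^\pi-1$, where $f_i$ equals $(-1)^{a_i}$ on the $i$th factor and $0$ elsewhere. Hence $V_k^\star\le1/2+5\cdot2^k\eta$. Taking $\eta=\epsilon/(5\cdot2^k)$ proves the theorem. ∎

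### 5.3 Proof of Theorem 3

**Step 1: The program is a relaxation.**

Let $\pi$ be a deterministic optimal $0$-bit policy in $\mathcal M$. At each step from $h-d+1$ to $h$, the information of agent $i$ is contained in $(c_h,x_{i,h})$. We can therefore define $\chi_i(x_i\mid c_h)\in\{0,1\}$ as the indicator that all actions in $x_i$ agree with $\pi$. Then
$$\Pr\nolimits^\pi(c_h,x_1,x_2)=\Pr\nolimits^\pi(c_h)\,N_h(\hat c_h,x_1,x_2)\,\chi_1(x_1\mid c_h)\,\chi_2(x_2\mid c_h).$$

Define vectors with one coordinate for each $c_h$ that ends in $\hat c$:
$$u_h(\hat c,x_1)=\Big(\sqrt{\Pr\nolimits^\pi(c_h)}\,\chi_1(x_1\mid c_h)\Big)_{c_h},\qquad v_h(\hat c,x_2)=\Big(\sqrt{\Pr\nolimits^\pi(c_h)}\,\chi_2(x_2\mid c_h)\Big)_{c_h}.$$
With this choice, $q_h$ is the law of $w_h$ under $\pi$. So (2) holds, and the objective equals $V_0^\star(\mathcal M)$.

To check (3), fix $c_h$ and the actions in $x_2$. Then $N_h\chi_1$ is a probability distribution over the remaining variables, namely the one in which agent 1 follows $\pi$ and agent 2 plays those fixed actions. There are at most $A_2^d$ such action sequences. Hence $\sum_wN_h\|u_h\|^2\le A_2^d$, and symmetrically $\sum_wN_h\|v_h\|^2\le A_1^d$.

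Let $W=(AO)^{L+d}$, which bounds the number of windows. Adding $I/W$ to each Gram matrix leaves $q$ unchanged and preserves all constraints. Thus some feasible point of value $V_0^\star(\mathcal M)$ has all eigenvalues at least $1/W$. The constraints other than semidefiniteness define a rational polytope. The ellipsoid method in its affine hull [GLS88] therefore finds, in polynomial time, an exactly feasible point of value at least $V_0^\star(\mathcal M)-\epsilon/2$. We use this point from now on.

**Step 2: A centralized policy attains the objective.**

Let $\sigma_h(a_h\mid\hat c_h,p_{1,h},p_{2,h})$ be proportional to $q_h(w_h)$, and arbitrary if all these numbers vanish. By (2) and induction on $h$, the window $w_h$ has law $q_h$ under $\sigma$. Hence
$$V^\sigma(\mathcal M)\ge V_0^\star(\mathcal M)-\epsilon/2.$$

**Step 3: Sampling a joint action with two messages.**

**Lemma 4.** Suppose agent 1 holds vectors $(u_a)_a$ and agent 2 holds vectors $(v_b)_b$. Suppose also that $z_{ab}=\langle u_a,v_b\rangle\ge0$ and $Z=\sum_{a,b}z_{ab}>0$. With shared randomness and two messages of $m$ bits each, the agents can choose $(a,b)$ with a law $\tilde\sigma$ that satisfies
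$$Z\,\|\tilde\sigma-z/Z\|_1\le\frac6{\sqrt m}\sum_{a,b}\|u_a\|\|v_b\|.$$

*Proof.* The *sketch* of a vector $v$ consists of the signs of $\langle g_t,v\rangle$, for shared standard Gaussians $g_1,\dots,g_m$. For any $u$, the estimate
$$\|v\|\sqrt{\pi/2}\cdot\frac1m\sum_t\operatorname{sign}\langle g_t,v\rangle\,\langle g_t,u\rangle$$
has mean $\langle u,v\rangle$ and variance at most $\frac\pi{2m}\|u\|^2\|v\|^2$. The receiver can compute it up to the factor $\|v\|$, which does not depend on $u$.

Agent 2 sends a sketch of $\bar v=\sum_bv_b$. Agent 1 estimates $z_a=\langle u_a,\bar v\rangle$ for each $a$, and draws $a$ in proportion to the positive parts of the estimates. She then sends a sketch of $u_a$, using fresh Gaussians. Agent 2 estimates $z_{ab}$ for each $b$ and draws $b$ in the same way. The unknown factors cancel when the estimates are normalized. An agent with no positive estimate draws uniformly.

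Let $\theta\ge0$ be a nonzero vector, and let $p$ be the distribution obtained in this way from an estimate $\hat\theta$. Then
$$\big\|\,\|\theta\|_1\,p-\theta\,\big\|_1\le2\|\hat\theta_+-\theta\|_1\le2\|\hat\theta-\theta\|_1.$$
Apply this to the first draw, and to the second draw for each $a$ with $z_a>0$. By (1),
$$Z\|\tilde\sigma-z/Z\|_1\le2\sqrt{\frac\pi{2m}}\Big(\sum_a\|u_a\|\|\bar v\|+\sum_{a,b}\|u_a\|\|v_b\|\Big).$$
The claim follows from $\|\bar v\|\le\sum_b\|v_b\|$ and $4\sqrt{\pi/2}<6$. ∎

**Step 4: Accumulating the errors.**

At step $h$, agent 1 knows the vectors $u_h(\hat c_h,(p_{1,h},a))$ for all $a$. Agent 2 knows $v_h(\hat c_h,(p_{2,h},b))$ for all $b$. They run the protocol of Lemma 4 with fresh randomness. This defines a $2m$-bit policy $\tilde\sigma$ at every history.

Under $\sigma$, the probability of $(\hat c_h,p_{1,h},p_{2,h})$ is $N_hZ$. Whenever it is positive, the hypotheses of Lemma 4 hold. By Cauchy–Schwarz and (3),
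$$\mathbb E_\sigma\|\tilde\sigma_h-\sigma_h\|_1\le\frac6{\sqrt m}\sum_wN_h(w)\|u_h\|\|v_h\|\le12\sqrt{A^d/m}.$$
By (1), the two laws of the trajectory differ by at most $12H\sqrt{A^d/m}$ in $\ell_1$. The values therefore differ by at most $12H^2\sqrt{A^d/m}$. This is at most $\epsilon/2$ for $m=\lceil576A^dH^4/\epsilon^2\rceil$.

We have treated Gaussian samples and square roots as exact. The analysis uses only the mean absolute errors of the estimates, so polynomially many digits of precision suffice. ∎

### 5.4 Proofs of Theorem 4 and Corollary 5

Let $b_h$ be the law of $s_h$ given $y_{1:h-1}$. For $h\le L+1$, put $b_h'=b_h$. For larger $h$, let $b_h'$ be the Bayes filter that starts from the uniform distribution at step $h-L$ and uses $a_{h-L:h-1}$ and $o_{h-L+1:h-1}$. Where this filter is undefined, choose $b_h'$ arbitrarily.

**Fact 2** (Filter stability [GMR23], in the form proved in [LZ23]). Under Assumption 1, if $L\ge C\gamma^{-4}\log(S/\zeta)$, then $\mathbb E_\pi\|b_h-b_h'\|_1\le\zeta$ for every $h$ and every centralized policy $\pi$.

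*Proof of Theorem 4.* Let $\zeta=\epsilon/(4H^2)$. If $L=H$, then $b_h'=b_h$, so the conclusion of Fact 2 holds without Assumption 1. Define an order-$L$ model by
$$\hat P_h(o_h\mid y_{h-L:h-1})=\sum_sb_h'(s)\mathbb O_h(o_h\mid s),\qquad\hat r_h=\frac{\sum_sb_h'(s)\mathbb O_h(o_h\mid s)r_h(s,a_h)}{\hat P_h(o_h\mid y_{h-L:h-1})},$$
where $0/0=0$.

Fix a deterministic centralized policy. By (1) and Fact 2, the laws of $y_{1:h-1}$ in $\mathcal G$ and $\mathcal M$ differ by at most $(h-1)\zeta$. Given this history, the expected rewards at step $h$ differ by at most $\|b_h-b_h'\|_1$. So the two values differ by at most $H^2\zeta=\epsilon/4$. By averaging, the same holds for all centralized policies. Theorem 3 with accuracy $\epsilon/2$ now gives a policy that is $\epsilon$-competitive in $\mathcal G$. ∎

*Proof of Corollary 5.* We use the model-learning guarantee established in [LZ23] in the proof of their learning theorem for full sharing, which builds on [GMR22]. For some $L=O(\gamma^{-4}\log(SHO/(\gamma\epsilon)))$, their procedure uses $(AO)^{O(L)}\log(1/\delta)$ time and episodes and returns $2HS$ order-$L$ models. With probability at least $1-\delta$, one of these models gives the value of every centralized policy to within $\epsilon$. The law of the first observation can be estimated empirically within the same budget.

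Apply Theorem 3 to each model. The policy obtained from the accurate model is $3\epsilon$-competitive in $\mathcal G$. Estimate the value of each policy to within $\epsilon$, using $O(H^2\epsilon^{-2}\log(HS/\delta))$ episodes per policy, and return the best. With probability at least $1-2\delta$, the result is $5\epsilon$-competitive. Rescaling $\epsilon$ and $\delta$ completes the proof. ∎

## 6 Concluding Remarks

For two agents and any fixed delay, we have determined up to a constant factor how much communication an efficient planner needs to match the team optimum. The cost is exponential in the delay and independent of the state and observation spaces. With three agents, no such bound exists.

Three questions remain open. The first is the exact polynomial dependence on $d$. The second is the threshold when bits are counted in expectation, since our lower bound concerns the worst case. The third is whether three agents need $\Omega(\log O)$ bits, which would make exchanging raw observations essentially optimal.
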